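# Trading States for Factors in Grammars for the Strictly Piecewise Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many factors a factored deterministic grammar needs if its sub-grammars are to define all Strictly $k$-Piecewise languages. Fix $k\ge2$, let the alphabet have $\sigma$ letters, and allow each factor $2^B$ states, where $B$ is at least a constant depending on $k$. Up to a factor polynomial in $\log B$, the least number of factors is

$$\max\left\{1,\ \frac{\sigma^{k-1}}{B^{\lceil k/2\rceil}},\ \frac{\sigma^{\lfloor k/2\rfloor}}{B}\right\}.$$

Thus factors of polynomial size improve on the $\sigma^{k-1}$ factors of Heinz and Rogers (2013) by $(\log\sigma)^{\lceil k/2\rceil}$ and no more, up to powers of $\log\log\sigma$. The construction divides each forbidden subsequence among several factors. For $k\ge5$, grammars which do not do this cannot attain the trade-off.

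## 1 Introduction

Heinz and Rogers (2013) show that any finite sequence of DFAs determines a class of languages which is learnable from positive data. Their leading example is the class $\mathrm{SP}_k$ of Strictly $k$-Piecewise languages (Rogers et al., 2010), which models long-distance phonotactics (Heinz, 2010). They compare two representations of it: $\sigma^{k-1}$ small factors, and a single exponentially large product. Factoring saves space but costs time, because the learner and the recognizer advance every factor on every symbol. We determine the whole trade-off between these extremes, for fixed $k$ and up to logarithmic factors. The lower bound assumes nothing about the factors except their size.

The closest earlier result concerns a single automaton. Kátai-Urbán et al. (2012) count the possible sets of subsequences of length at most $j$ of a word, which are the classes of the congruence of Simon (1975). For fixed $j$, the logarithm of this number is $\Theta(\sigma^{(j+1)/2})$ when $j$ is odd and $\Theta(\sigma^{j/2}\log\sigma)$ when $j$ is even. The term $\sigma^{\lfloor k/2\rfloor}/B$ of our lower bound also follows from their estimate, and our recursions, which add two letters at a time, are indebted to theirs. What is new is the term $\sigma^{k-1}/B^{\lceil k/2\rceil}$ and a construction which meets both terms.

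The opposite regime, with a fixed alphabet and growing $j$, is treated by Karandikar et al. (2015) and Bringmann and Chaudhury (2018). Another line of work decomposes one language into DFAs which need only be smaller than its minimal DFA (Kupferman and Mosheiff, 2015; Spenner, 2026). Berry et al. (2026) study that problem for shuffle ideals.

## 2 Preliminaries

The alphabet $\Sigma$ has $\sigma$ letters, $\lambda$ is the empty word, and $[n]=\{1,\dots,n\}$. We write $x\preceq u$ if $x$ is a subsequence of $u$, not necessarily contiguous, and put

$$\overline{\mathrm{SI}}(w)\stackrel{\text{def}}{=}\{u\in\Sigma^*\mid w\not\preceq u\}.$$

The class $\mathrm{SP}_k$ consists of all intersections of languages $\overline{\mathrm{SI}}(w)$ with $|w|\le k$. It includes the empty intersection $\Sigma^*$.

Transition functions of DFAs may be partial. The state reached from $p$ on $u$ is $p\cdot u$, and the state which $\mathcal A$ reaches on $u$ from its initial state is $\mathcal A(u)$.

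Logarithms are to base 2. Constants hidden by $O$, $\Omega$ and $\Theta$ may depend on the subsequence length ($k$ or $j$), but not on $\sigma$ or $B$.

We use the basic properties of entropy $H$ and relative entropy (Cover and Thomas, 2006). In particular, relative entropy does not increase on passing to marginals, and the relative entropy of $z\in\{0,1\}^n$ with respect to the uniform distribution is $n-H(z)$. Also, for a random variable $X\ge0$, a number $a\ge1$ and a fixed exponent $d$,

$$\mathbb E\,2^X\le2^a\quad\Longrightarrow\quad\mathbb E X^d=O(a^d).\tag{1}$$

This holds because Markov's inequality gives $\Pr[X\ge a+t]\le2^{-t}$.

### 2.1 Factored grammars

The following notions are from Heinz and Rogers (2013). A *grammar* is a sequence $\vec{\mathcal A}=\langle\mathcal A_1\cdots\mathcal A_m\rangle$ of DFAs, called its *factors*. Its language is the intersection of theirs. A *sub-DFA* results from deleting states or transitions, or making states non-final. A *sub-grammar* replaces each factor by one of its sub-DFAs. The class of languages of the sub-grammars of $\vec{\mathcal A}$ is $\mathcal L(\vec{\mathcal A})$.

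Their learner for $\mathcal L(\vec{\mathcal A})$ runs each observed word through all $m$ factors and retains the parts which are used. It therefore follows $m$ transitions per input symbol.

## 3 Grammars which cover subsequences

This section states the main theorem and reduces it to a question about what the states of a factor guarantee.

**Definition 1** *Let $m_k(\sigma,B)$ be the least number of factors in a grammar $\vec{\mathcal A}$ over $\sigma$ letters such that $\mathrm{SP}_k\subseteq\mathcal L(\vec{\mathcal A})$ and each factor has at most $2^B$ states. Let*

$$f_k(\sigma,B)\stackrel{\text{def}}{=}\frac{\sigma^{k-1}}{B^{\lceil k/2\rceil}}+\frac{\sigma^{\lfloor k/2\rfloor}}{B}.$$

**Theorem 1** *For every $k\ge2$ there are constants $c,C>0$ and $B_0\ge2$ such that, for all $\sigma\ge2$ and $B\ge B_0$,*

$$\frac{c\,f_k(\sigma,B)}{(\log B)^{\lfloor k/2\rfloor-1}}\ \le\ m_k(\sigma,B)\ \le\ 1+C\,f_k(\sigma,B)\,(\log B)^{\lceil k/2\rceil}.$$

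The proof is completed in Section 6.

**Definition 2** *A* monitor *is a DFA in which every transition is defined and every state is reachable and final. A state $q$ of a monitor $\mathcal M$* certifies *$x$ if $x\preceq u$ for every $u$ with $\mathcal M(u)=q$.*

*A family of monitors* covers length $j$ *if, whenever $x\preceq u$ and $|x|=j$, the state $\mathcal M(u)$ certifies $x$ for some $\mathcal M$ in the family. Let $\kappa_j(\sigma,B)$ be the least size of such a family over $\sigma$ letters whose members have at most $2^B$ states each.*

Note that the choice of monitor may depend on $u$ as well as on $x$.

**Lemma 1** *A family which covers length $j$ covers every smaller length.*

**Proof** Let $x\preceq u$ and let $v$ be any word of length $j-|x|$. Choose $\mathcal M$ such that $\mathcal M(uv)$ certifies $xv$. If $\mathcal M(u')=\mathcal M(u)$, then $xv\preceq u'v$, and hence $x\preceq u'$. □

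**Lemma 2** $\kappa_{k-1}(\sigma-1,B)\le m_k(\sigma,B)\le\kappa_{k-1}(\sigma,B)$.

**Proof** For the second inequality, use a family covering length $k-1$ as the grammar. Let $F$ be a set of forbidden words of length at most $k$. If $\lambda\in F$, empty sub-DFAs define the required language. Otherwise, for each $xa\in F$ with $a\in\Sigma$, delete the $a$-transition from every state which certifies $x$. By Definition 2 and Lemma 1, a word uses a deleted transition iff it has a prefix $ua$ with $x\preceq u$ for some $xa\in F$. So the sub-grammar forbids exactly the subsequences in $F$.

For the first inequality, suppose $\mathrm{SP}_k\subseteq\mathcal L(\vec{\mathcal A})$. Since $\Sigma^*\in\mathrm{SP}_k$, the reachable part of each factor is a monitor. Reserve a letter $\#$, put $\Gamma=\Sigma\setminus\{\#\}$, and let $x\preceq u\in\Gamma^*$ with $|x|=k-1$.

A sub-grammar for $\overline{\mathrm{SI}}(x\#)$ has a factor $\mathcal A_i'$ which accepts $u$ and rejects $u\#$. Suppose $\mathcal A_i(u')=\mathcal A_i(u)$ and $x\not\preceq u'$. Then $\mathcal A_i'$ must accept $u'\#$. But $u$ and $u'$ lead to the same state of $\mathcal A_i'$, which is a contradiction. Thus $\mathcal A_i(u)$ certifies $x$, and the restrictions of the factors to $\Gamma$ cover length $k-1$. □

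From now on, for $j\ge1$, we write

$$j=2h+e,\qquad e\in\{1,2\}.$$

When $j=k-1$, we have $j-h=\lceil k/2\rceil$ and $h+1=\lfloor k/2\rfloor$.

## 4 A motivating example

Consider $\mathrm{SP}_5$, for which subsequences $abcd$ must be covered. The grammar of Heinz and Rogers has a small factor for each of these $\sigma^4$ words. Suppose instead that a factor may store $O(\sigma\log\sigma)$ bits.

By the estimate of Kátai-Urbán et al., such a factor can record all subsequences of length 4 over about $\sqrt\sigma$ letters. Running it on enough sub-alphabets gives a grammar with $O(\sigma^2)$ factors.

The same memory can be used differently. A factor can cut the input at the appearance of its $s$-th distinct letter and record all subsequences of length 2 on each side. It then certifies $abcd$, over the entire alphabet, whenever $ab$ precedes the cut and $cd$ follows it. There are only $\sigma$ choices of $s$. These factors miss some occurrences, but the next section shows that $O(\sigma)$ factors suffice to catch them all.

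## 5 Constructing grammars with few factors

**Lemma 3** *For every $j\ge1$ and every alphabet of $t$ letters, there is a family $\mathcal F_j$ of $O(t^h)$ monitors, each with $2^{O(t\log(t+1))}$ states, which covers length $j$.*

**Proof** For $j\le2$, let $\mathrm{red}(u)$ retain only the first and last occurrence of each letter of $u$. Since $\mathrm{red}(ua)=\mathrm{red}(\mathrm{red}(u)a)$, these words are the states of a monitor, and there are at most $(t+1)^{2t}$ of them. We have $\mathrm{red}(u)\preceq u$, and the two words have the same subsequences of length at most 2. So this one monitor suffices.

Let $j\ge3$ and proceed by induction. The *phase* of a position is the number of distinct letters which occur strictly before it. Phases split a word into consecutive pieces $u=u_0u_1\cdots u_t$, some possibly empty. Put $u_{>s}=u_{s+1}\cdots u_t$.

Every monitor of $\mathcal F_j$ stores the list $\Lambda$ of the letters seen so far, in order of first appearance. It therefore knows the phase of the next position. The first $s$ entries of $\Lambda$ occur before phase $s$. There are two kinds of monitor.

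1. For each $s\in[t]$, $i\in[j-2]$, $\mathcal M'\in\mathcal F_i$ and $\mathcal M''\in\mathcal F_{j-1-i}$, one monitor stores $\Lambda$, $\mathcal M'(u_s)$ and $\mathcal M''(u_{>s})$.

2. For each letter $b$ and each $\mathcal M'\in\mathcal F_{j-2}$, one monitor stores $\Lambda$ and runs $\mathcal M'$, restarting it at the beginning of each phase. Whenever it reads $b$, it overwrites a *record* with the phase of that position and the state of $\mathcal M'$ just before that position.

Let $ay\preceq u$, where $a$ is a letter and $|y|=j-1$. Fix an embedding, and let $s$ be the phase in which $y$ begins. Then $s\ge1$, and $a$ is among the first $s$ entries of $\Lambda$. Write $y=y_0b$ with $b$ a letter.

Suppose that $b$ occurs in $u_{>s}$. Move the end of the embedding to the last $b$ of $u$. This gives $y=y'y''$ with both parts nonempty, $y'\preceq u_s$ and $y''\preceq u_{>s}$. Choose $\mathcal M'$ and $\mathcal M''$ which certify these parts on these words, and take the corresponding monitor of the first kind. Every word reaching the same state as $u$ has $a$ before phase $s$, has $y'$ within it, and has $y''$ after it. So the state certifies $ay$.

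Otherwise the last $b$ of $u$ lies in phase $s$, and the part of $u_s$ before it contains $y_0$. Choose $\mathcal M'\in\mathcal F_{j-2}$ which certifies $y_0$ on that part, and take the corresponding monitor of the second kind. Every word with the same list and record as $u$ has $a$ before phase $s$ and $y_0b$ within it. Again the state certifies $ay$.

A state consists of $\Lambda$, two states of monitors from earlier families, and at most one phase number. This gives the bound on states. Finally,

$$|\mathcal F_j|\le t\sum_{i=1}^{j-2}|\mathcal F_i|\,|\mathcal F_{j-1-i}|+t\,|\mathcal F_{j-2}|.$$

This is $O(t^h)$, because

$$1+\left\lfloor\frac{i-1}2\right\rfloor+\left\lfloor\frac{j-2-i}2\right\rfloor\le1+\left\lfloor\frac{j-3}2\right\rfloor=h.\qquad\square$$

Larger factors are obtained by taking products. Smaller ones are obtained by partitioning the alphabet, in the spirit of Arlazarov et al. (1970).

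**Theorem 2** *For fixed $j\ge1$ and all $B$ above a constant depending on $j$,*

$$\kappa_j(\sigma,B)\le1+O\!\left(\sigma^j\Big(\frac{\log B}{B}\Big)^{j-h}+\frac{\sigma^{h+1}\log B}{B}\right).$$

**Proof** Let $\beta(t)=c_jt\log(t+1)$, with $c_j\ge1$, bound the logarithm of the number of states in Lemma 3. Assume $B\ge\max\{2,\beta(j)\}$.

If $B\ge\beta(\sigma)$, divide the family for $\Sigma$ into groups of $\lfloor B/\beta(\sigma)\rfloor$ monitors, with one group possibly smaller. Replace each group by the reachable part of its product. A product state certifies everything that its components certify. The number of groups is at most $1+O(\sigma^h\beta(\sigma)/B)$, and $\beta(\sigma)=O(\sigma\log B)$.

Otherwise, let $g$ be the largest integer with $\beta(jg)\le B$. Then $1\le g<\sigma$ and $g=\Omega(B/\log B)$. Partition $\Sigma$ into $\lceil\sigma/g\rceil$ parts of at most $g$ letters. For each $j$-tuple of parts, apply Lemma 3 to their union and add self-loops on all other letters. Every word of length $j$ is over one of these unions, so the monitors together cover length $j$. There are $O((\sigma/g)^jg^h)$ of them. □

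## 6 Bounding the number of factors from below

We construct a random word with many subsequences which each have only one embedding. To certify one of them, a monitor must register every letter of that embedding. Most of these letters will be hidden among others that occur frequently. Throughout this section, $B\ge2$ and monitors have at most $2^B$ states.

### 6.1 Packets and strays

Let $n\ge2$ be even, and identify a sub-alphabet $\Delta$ with $[n]\times\{0,1\}$.

**Definition 3** *A* packet *for a* secret *$z\in\{0,1\}^n$ is drawn as follows. Choose a uniform set $I\subseteq[n]$ of size $n/2$ and a uniform $i\in I$. List, in order of index, the letters $(\iota,z_\iota)$ for $\iota\in I\setminus\{i\}$ together with the* stray *letter $(i,1-z_i)$.*

*For states $p,p'$ of a monitor, let $T(p,p')$ be the set of letters of $\Delta$ which occur in every $v\in\Delta^*$ with $p\cdot v=p'$. A packet $v$ read from $p$ is* caught *if its stray belongs to $T(p,p\cdot v)$.*

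The next lemma says that a small monitor seldom catches a packet, whatever it has learned about the secret. Its coordinate-by-coordinate use of entropy is familiar from lower bounds for set disjointness (Bar-Yossef et al., 2004).

**Lemma 4** *Let a secret $z$ and a state $p$ have any joint distribution with $H(z)\ge n-D$. Draw a packet for $z$, with $(I,i)$ independent of $(z,p)$, and read it from $p$. The probability that it is caught is at most $30(B+D)/n$.*

**Proof** Put $J=I\setminus\{i\}$ and $W=(p,J,z_J,i)$. For each fixed $J$,

$$\sum_{\iota\notin J}H(z_\iota\mid p,z_J)\ \ge\ H(z)-H(p,z_J)\ \ge\ n-|J|-B-D.$$

Given $J$, the index $i$ is uniform among the $n/2+1$ indices outside $J$. Hence

$$1-H(z_i\mid W)\le2(B+D)/n.$$

Call a value of $W$ *biased* if $\Pr[z_i=1\mid W]\notin[1/3,2/3]$. Given such a value, $z_i$ has entropy less than $12/13$. So $W$ is biased with probability at most $26(B+D)/n$.

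For a bit $b$, let $v_b$ be the word which lists $z$ on $J$ and has $b$ at index $i$. Let $\chi(W,b)$ be the indicator of $(i,b)\in T(p,p\cdot v_b)$. The packet is caught iff $\chi(W,1-z_i)=1$. For unbiased $W$,

$$\mathbb E[\chi(W,1-z_i)\mid W]\le2\,\mathbb E[\chi(W,z_i)\mid W].$$

It remains to bound $\mathbb E\chi(W,z_i)$. The word $v^\circ=v_{z_i}$ simply lists $z$ on $I$. Put $T=T(p,p\cdot v^\circ)$, which is a set of letters of $v^\circ$. Given $(z,p,I)$, this set is fixed and $i$ is uniform in $I$. Thus $\mathbb E\chi(W,z_i)=2\,\mathbb E|T|/n$.

A fixed set of $d$ indices lies in $I$ with probability at most $2^{-d}$. Consequently, for every state $p'$,

$$\Pr[p\cdot v^\circ=p'\mid z,p]\le2^{-|T(p,p')|}.$$

It follows that $\mathbb E|T|\le H(p\cdot v^\circ\mid z,p)\le B$. The packet is therefore caught with probability at most $26(B+D)/n+4B/n$. □

A monitor could concentrate its memory on the places where it happens to catch many packets, so a tail bound is needed as well. We obtain one by letting an exponent vary with time, a device borrowed from Gross (1975).

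**Lemma 5** *Let $z$ be uniform, and let the state $p$ depend on $z$ in any way. Starting from $p$, read $M$ packets for $z$ whose choices $(I,i)$ are independent of each other and of $(z,p)$. If $1\le M\le n/300$, the number $N$ of caught packets satisfies*

$$\mathbb E\,2^N\le2^{150BM/n}.$$

**Proof** Let $N_t$ count the caught packets among the first $t$. Put $\theta_t=2-t/M$ and $\Phi_t=\mathbb E\,2^{\theta_tN_t}$. Then $\Phi_0=1$ and $\Phi_M=\mathbb E\,2^N$.

Fix $t<M$ and let $Z=\mathbb E\,2^{\theta_{t+1}N_t}\ge1$. Let $\nu$ be the original distribution reweighted by $2^{\theta_{t+1}N_t}/Z$, and put $a=\mathbb E_\nu N_t$. The relative entropy of $\nu$ with respect to the original distribution is $\theta_{t+1}a-\log Z\le2a$. Hence $H_\nu(z)\ge n-2a$.

The weight does not involve the choices made for packet $t+1$. Under $\nu$, these choices keep their distribution and remain independent of $z$ and the current state. By Lemma 4, the $\nu$-probability $\pi$ of catching that packet is at most $30(B+2a)/n$. Now

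$$\Phi_{t+1}=Z\big(1+(2^{\theta_{t+1}}-1)\pi\big)\le Z(1+3\pi)\le Z\,2^{5\pi},$$

while Jensen's inequality gives

$$\Phi_t=Z\,\mathbb E_\nu2^{N_t/M}\ge Z\,2^{a/M}.$$

Therefore

$$\log\Phi_{t+1}-\log\Phi_t\le\frac{150B}{n}+a\Big(\frac{300}{n}-\frac1M\Big)\le\frac{150B}{n}.$$

Summing over $t$ proves the lemma. □

### 6.2 Blocks and candidates

Recall that $j=2h+e$. Assume $\sigma\ge4j$, put $n=2\lfloor\sigma/(4j)\rfloor$, and choose disjoint sub-alphabets $\Delta_1,\dots,\Delta_j$ of $2n$ letters each. Fix an integer $M$ with $1\le M\le n/2$ and put $r=\lfloor n/(2M)\rfloor$. Then $n/4\le rM\le n/2$.

**Definition 4** *A* block of level $h+1$*, or* core*, lists a random subset of $\Delta_{h+1}$ in a fixed order. Each letter is included according to its own fair coin.*

*For $1\le\ell\le h$, a* block of level $\ell$ *is obtained by drawing two uniform secrets $z,z'$ and forming*

$$\alpha_1U_1\gamma_1\ \alpha_2U_2\gamma_2\ \cdots\ \alpha_rU_r\gamma_r.$$

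*Each $U_s$ is a block of level $\ell+1$. Each $\alpha_s$ consists of $M$ packets for $z$ over $\Delta_\ell$, and each $\gamma_s$ consists of $M$ packets for $z'$ over $\Delta_{2h+2-\ell}$. The words $\alpha_s$ and $\gamma_s$ are* segments*, and they* flank *every core in $U_s$. A packet in one of these segments is* lonely *if its stray occurs only once in this block of level $\ell$.*

*The random word $u$ is a block of level 1. If $e=2$, this block is followed by a* tail*, drawn like a core but over $\Delta_j$. All the random choices are independent.*

There are $r^h$ cores, each flanked by $2h$ segments.

**Definition 5** *A* candidate *consists of a core, a letter occurring in that core, a lonely packet from each segment flanking it, and, if $e=2$, a letter occurring in the tail. The chosen letters and the strays of the chosen packets spell its* word *$x\in\Delta_1\cdots\Delta_j$.*

The word of a candidate is a subsequence of $u$.

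Within its block, the stray of a packet can recur only as the stray of another of the $rM$ packets drawn for the same secret. Stray indices are independent and uniform in $[n]$. So a packet is lonely with probability at least $1-rM/n\ge1/2$.

The segments flanking a core belong to different draws of a secret, so these events are independent for packets chosen one from each. A core or tail has $n$ letters on average. Thus the expected number of candidates is at least

$$r^h(M/2)^{2h}n^e\ \ge\ \frac{n^j}{8^{2h}r^h}.\tag{2}$$

Now fix a monitor $\mathcal M$. Let $N$ be the largest number of packets that it catches in any one segment while reading $u$. When $h=0$, put $N=1$.

Once all packets are fixed, the state $\mathcal M(u)$ is a function of the coins of the cores and tail. Say that a possible value $q$ *pins* a coin if that coin includes its letter in every outcome of the coins which leads to $q$. Let $P$ be the number of coins pinned by $\mathcal M(u)$. A state which pins $d$ coins has conditional probability at most $2^{-d}$. Summing over states gives

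$$\mathbb E\,2^P\le2^B.\tag{3}$$

**Lemma 6** *At most $P^eN^{2h}$ candidates have a word which is certified by $\mathcal M(u)$.*

**Proof** Take a candidate with word $x=x_1\cdots x_j$, and consider two ways of changing $u$.

(a) Replace one chosen packet by any word over the same sub-alphabet which omits its stray.

(b) Reset all the coins in any way which removes the chosen letter from the chosen core, or the chosen letter from the tail.

After either change, $x$ is not a subsequence. This is clear for the tail, since letters of its sub-alphabet occur nowhere else. In the remaining cases, let $\ell$ be the level from which the chosen letter was removed.

If $\ell>1$, then $x_1$ and $x_{2h+1}$ each still occur just once. As the sub-alphabets are disjoint, an embedding of $x$ must place $x_2\cdots x_{2h}$ in the block of level 2 which lies between them. Repeating this argument confines $x_\ell\cdots x_{2h+2-\ell}$ to the block of level $\ell$ which contains the chosen core. The same confinement is immediate if $\ell=1$. But the removed letter no longer occurs in that block.

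Suppose $\mathcal M(u)$ certifies $x$. Then neither change can preserve the state reached at the end of the word. By (a), each chosen packet is caught. By (b), the $e$ chosen coins are pinned. There are at most $P^e$ choices of these coins. They determine the core, and each of its $2h$ flanking segments offers at most $N$ caught packets. □

**Theorem 3** *For fixed $j\ge1$ and all $\sigma\ge1$ and $B\ge2$,*

$$\kappa_j(\sigma,B)=\Omega\!\left(\frac{\sigma^j}{B^{j-h}(\log B)^h}+\frac{\sigma^{h+1}}{B}\right).$$

**Proof** For $\sigma<4j$, the claim follows from $\kappa_j\ge1$. Otherwise $n=\Theta(\sigma)$.

Let a family of $m$ monitors cover length $j$. The word of every candidate is certified by one of them. Taking expectations and using (2) and Lemma 6, we find a monitor for which

$$m\cdot\mathbb E[P^eN^{2h}]=\Omega(n^j/r^h).\tag{4}$$

First take $M=1$, so that $r=n/2$ and $N\le1$. By (1) and (3), $\mathbb EP^e=O(B^e)$. Hence

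$$m=\Omega(n^{j-h}/B^e).\tag{5}$$

For odd $j$, this is the second term of the theorem. For even $j$, Lemma 1 lets us apply (5) to length $j-1$, which has the same $h$. This again gives the second term.

If $h=0$, or if $n<300B/\log B$, then (5) also gives the first term. In the remaining case, take

$$M=\left\lfloor\frac{n\log B}{300B}\right\rfloor.$$

Then $1\le M\le n/300$ and $r\le300B/\log B$. Lemma 5 applies to each segment, since its packet choices are independent of its secret and of the state in which it is entered. There are at most $2hr^h$ segments, so

$$\mathbb E\,2^N\le2hr^h\sqrt B=B^{O(1)}.$$

By (1), (3) and the Cauchy–Schwarz inequality,

$$\mathbb E[P^eN^{2h}]\le\big(\mathbb EP^{2e}\cdot\mathbb EN^{4h}\big)^{1/2}=O\big(B^e(\log B)^{2h}\big).$$

Substituting this and the bound on $r$ into (4) gives $m=\Omega\big(n^j/(B^{h+e}(\log B)^h)\big)$. Since $h+e=j-h$, this is the first term. □

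Theorem 1 follows from Lemma 2 and Theorems 2 and 3, with $j=k-1$.

## 7 Complexity considerations

Suppose the factors have polynomial size, so that $B=d\log\sigma$ for a fixed $d>0$. By Theorem 1, the least number of factors is then $\sigma^{k-1}/(\log\sigma)^{\lceil k/2\rceil}$, up to powers of $\log\log\sigma$. Lowering the exponent of $\sigma$ is far more expensive. For fixed $\varepsilon>0$, any grammar for $\mathrm{SP}_k$ with $O(\sigma^{k-1-\varepsilon})$ factors has a factor with at least $2^{\sigma^{\varepsilon/\lceil k/2\rceil-o(1)}}$ states.[^1]

For $B=\sigma^\rho$ with $\rho>0$ fixed, the least number of factors is $\sigma^{\eta+o(1)}$, where $\eta$ is as follows.

| Range of $\rho$ | Exponent $\eta$ |
|---|---|
| $0<\rho\le1$ | $k-1-\rho\lceil k/2\rceil$ |
| $1\le\rho\le\lfloor k/2\rfloor$ | $\lfloor k/2\rfloor-\rho$ |
| $\rho\ge\lfloor k/2\rfloor$ | $0$ |

For $k\ge3$, enlarging the factors thus reduces the total working memory $mB$ until $B$ is about $\sigma$. At that point the memory has reached its minimum, $\sigma^{\lfloor k/2\rfloor}$, up to logarithmic factors.[^2]

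In the construction of Section 5, different occurrences of one forbidden word are rejected by different factors. We now show that this is necessary.

**Definition 6** *A grammar for $\mathrm{SP}_k$ is* undivided *if, for each $w\in\Sigma^k$, some single factor has a sub-DFA which recognizes $\overline{\mathrm{SI}}(w)$.*

The grammar of Heinz and Rogers is undivided. So is every grammar obtained from it by replacing groups of factors with their products.

**Theorem 4** *Let $j=k-1\ge1$. An undivided grammar for $\mathrm{SP}_k$ whose factors have at most $2^B$ states has at least $\lfloor(\sigma-1)/j\rfloor^j/(jB)^2$ factors.*

**Proof** Reserve a letter $\#$, and choose disjoint ordered alphabets $\Gamma_1,\dots,\Gamma_j$ of $\lfloor(\sigma-1)/j\rfloor$ other letters each. Fix a factor. Let $W$ be the set of $w\in\Gamma_1\cdots\Gamma_j$ for which it has a sub-DFA recognizing $\overline{\mathrm{SI}}(w\#)$. On a word without $\#$, the state of this factor determines which members of $W$ are subsequences. It suffices to show that $|W|\le(jB)^2$, and we may assume that $W$ is nonempty.

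Sort $W$ lexicographically. Any sequence of $N$ distinct elements of a total order has a monotone subsequence of length at least $\sqrt N$ (Erdős and Szekeres, 1935). So there is an increasing sequence of $\ell\ge\sqrt{|W|}$ members of $W$ whose reversals are also lexicographically monotone.

For some position $i$, at least $(\ell-1)/j$ consecutive pairs of this sequence differ at position $i$. Cut the sequence between each such pair and keep one word from each piece. This leaves $d\ge\ell/j$ words

$$w_s=x_sb_sy_s,\qquad b_s\in\Gamma_i,\quad s\in[d].$$

By monotonicity, the words $x_sb_s$ are pairwise distinct, and so are the words $b_sy_s$.

Let $x_s'$ be $x_s$ without its longest common prefix with $x_{s-1}$, and let $y_s'$ be $y_s$ without its longest common suffix with $y_{s+1}$. Here $x_1'=x_1$ and $y_d'=y_d$. For $S\subseteq[d]$, obtain $u_S$ from

$$x_1'b_1y_1'\ \cdots\ x_d'b_dy_d'$$

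by deleting the displayed $b_s$ for each $s\notin S$.

In $x_1'\cdots x_t'$, the letters of $\Gamma_1$ appear in strictly increasing order, ending with the first letter of $x_t$. After that letter, the letters of $\Gamma_2$ appear in strictly increasing order, ending with the second letter of $x_t$, and so on. Thus $x_t$ is the greatest word of $\Gamma_1\cdots\Gamma_{i-1}$ which is a subsequence of $x_1'\cdots x_t'$. In particular, for $s>t$, the word $x_s$ is such a subsequence only if $x_s=x_t$.

The same argument applies from the right, reversing the order of the letters if necessary. It shows that $y_t\preceq y_t'\cdots y_d'$, and that for $s<t$ we have $y_s\preceq y_t'\cdots y_d'$ only if $y_s=y_t$.

Hence $w_s\preceq u_S$ whenever $s\in S$. Conversely, an embedding of $w_s$ must use some $b_t=b_s$ with $t\in S$. If $t<s$ then $x_tb_t=x_sb_s$, and if $t>s$ then $b_ty_t=b_sy_s$. Both are impossible, so $s\in S$. The $2^d$ words $u_S$ therefore reach distinct states, and $B\ge d\ge\sqrt{|W|}/j$. □

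Undivided grammars can thus save at most a factor of $O(B^2)$. For $B\le\sigma$, the optimal saving is $B^{\lceil k/2\rceil}$ up to logarithmic factors, which is polynomially larger in $B$ for every $k\ge5$.

## 8 Examples

Return to $\mathrm{SP}_5$ with $O(\sigma\log\sigma)$ bits per factor. Lemma 3 gives a grammar with $O(\sigma)$ factors. By Theorem 4, every undivided grammar with factors of this size needs $\Omega(\sigma^2/\log^2\sigma)$ of them.

Theorem 1 also applies to the mixed class $(\mathrm{SL}+\mathrm{SP})_{l,k}$, whose members are intersections of a Strictly $l$-Local language with an $\mathrm{SP}_k$ language. This class contains $\mathrm{SP}_k$. One additional factor, which remembers the last $l-1$ symbols, supplies all the local constraints. So for $B\ge l\log\sigma$, the least number of factors is $m_k(\sigma,B)$ or $m_k(\sigma,B)+1$.

Finally, the trade-off holds for ordinary intersection decompositions of a single language over a larger alphabet. Add to $\Sigma$ a letter $\#_x$ for each $x\in\Sigma^j$, and let $K$ forbid the subsequences $x\#_x$. If $K$ is an intersection of DFAs, the argument of Lemma 2 shows that their restrictions to $\Sigma$ cover length $j$. Conversely, take a covering family and add a $\#_x$-loop at exactly those states which do not certify $x$. The resulting DFAs have intersection $K$. So the least number of DFAs with at most $2^B$ states whose intersection is $K$ is exactly $\kappa_j(\sigma,B)$.

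## 9 Conclusion

For fixed $k$, we have determined how the number of factors needed for $\mathrm{SP}_k$ depends on their size, to within a factor of $O((\log B)^{k-1})$. The exponent $k-1$ of Heinz and Rogers is optimal for factors with $2^{\sigma^{o(1)}}$ states. For $k\ge5$, larger factors can nevertheless save much more than any regrouping of their grammar does, because they can share responsibility for a constraint.

Two questions remain open. One is the exact power of $\log B$. The other is the corresponding trade-off for the hardest individual $\mathrm{SP}_k$ language over $\sigma$ letters, where the factors may depend on the forbidden words.

## References

V. L. Arlazarov, E. A. Dinic, M. A. Kronrod, and I. A. Faradzev. 1970. On economical construction of the transitive closure of a directed graph. *Soviet Mathematics Doklady*, 11:1209–1210.

Ziv Bar-Yossef, T. S. Jayram, Ravi Kumar, and D. Sivakumar. 2004. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68(4):702–732.

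Mathias Berry, Pierre-Cyrille Héam, and Ismaël Jecker. 2026. Decomposition of automata recognizing ideals. arXiv:2604.25619.

Karl Bringmann and Bhaskar Ray Chaudhury. 2018. Sketching, streaming, and fine-grained complexity of (weighted) LCS. arXiv:1810.01238.

Thomas M. Cover and Joy A. Thomas. 2006. *Elements of Information Theory*. Wiley, 2nd edition.

Paul Erdős and George Szekeres. 1935. A combinatorial problem in geometry. *Compositio Mathematica*, 2:463–470.

Leonard Gross. 1975. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083.

Jeffrey Heinz. 2010. Learning long-distance phonotactics. *Linguistic Inquiry*, 41(4):623–661.

Jeffrey Heinz and James Rogers. 2013. Learning subregular classes of languages with factored deterministic automata. In *Proceedings of the 13th Meeting on the Mathematics of Language*, pages 64–71.

Prateek Karandikar, Manfred Kufleitner, and Philippe Schnoebelen. 2015. On the index of Simon's congruence for piecewise testability. *Information Processing Letters*, 115(4):515–519.

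Kamilla Kátai-Urbán, Péter Pál Pach, Gabriella Pluhár, András Pongrácz, and Csaba Szabó. 2012. On the word problem for syntactic monoids of piecewise testable languages. *Semigroup Forum*, 84(2):323–332.

Orna Kupferman and Jonathan Mosheiff. 2015. Prime languages. *Information and Computation*, 240:90–107.

James Rogers, Jeffrey Heinz, Gil Bailey, Matt Edlefsen, Molly Visscher, David Wellcome, and Sean Wibel. 2010. On languages piecewise testable in the strict sense. In *The Mathematics of Language*, LNAI 6149, pages 255–265. Springer.

Imre Simon. 1975. Piecewise testable events. In *Automata Theory and Formal Languages*, LNCS 33, pages 214–222. Springer.

Daniel Alexander Spenner. 2026. DFAs with exponential width. arXiv:2612.05989.

[^1]: These bounds count factors, and hence transitions per symbol when every factor is advanced. They are not lower bounds on the running time of arbitrary algorithms.

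[^2]: Heinz and Rogers estimate the size of the full product as $\Theta(2^{\sigma^{k-1}})$. For $k\ge3$ this is too large, as already follows from Kátai-Urbán et al. (2012).
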